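# A note on the largest sampling time for data-driven control of SISO feedback linearizable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tabuada and Fraile [TF19], see also [FMT20], control an unknown feedback linearizable system by sampling fast enough, and do not quantify how fast. This note determines the largest usable sampling time for $y^{(n)}=\alpha(z)+u$, $z=(y,\dots,y^{(n-1)})$, as the relative degree $n$ grows with $L$ fixed. It is $(\pi+o(1))\log n/n$ if the smooth drift is only known to satisfy $|\alpha(z)|\le L\|z\|$. It is $(3\pi+o(1))\log n/n$ if the drift is also known to be $L$-Lipschitz. Above these values every deterministic zero-order-hold controller fails on some plant, even if it measures the state continuously. Below them we construct stabilizing controllers, assuming the known unit control gain and sufficiently many noise-free output samples per period. The question is modeled on the work of Guo and co-workers on the capability of feedback [XG00, XG02]. The techniques owe much to that work and to Bode's sensitivity integral.

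## 1. Notation

The Euclidean norm is $\|\cdot\|$. For a sampling time $T$ we call $I_k=[kT,(k+1)T]$ *period* $k$. Inputs $u$ take a constant value $u_k$ on each period. We write
$$b=\frac{nT}{\pi},\qquad N=e^{b},\qquad |z|_T=|z_n|+\frac{|z_{n-1}|}{T}+\frac{\|(z_1,\dots,z_{n-2})\|}{T^2}.$$

The numbers $L>0$ and $\varepsilon\in(0,1)$ are fixed, and $n$ is always sufficiently large in terms of them. Unless stated otherwise, the positive constants $c,C$ and those implicit in $O(\cdot)$ depend only on $L$ and $\varepsilon$. The notation $X\lesssim Y$ means $X\le(\log n)^C\,Y$.

## 2. Models

In linearizing coordinates the plant is
$$\dot z_i=z_{i+1}\quad(i<n),\qquad \dot z_n=\alpha(z)+u,\qquad y=z_1.\tag{2.1}$$
This is the model of [TF19] with control gain $\beta\equiv1$ and no noise. A negative result for (2.1) therefore also applies when the gain is unknown or noise is present. By the *chain* we mean (2.1) with $\alpha(z)$ replaced by an external signal.

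The unknown drift belongs to one of two classes:

- $\mathcal A_1$ consists of the smooth functions with $|\alpha(z)|\le L\|z\|$.
- $\mathcal A_3$ consists of the smooth $L$-Lipschitz functions with $\alpha(0)=0$.

A *full-information controller* is any deterministic rule computing $u_k$ from $z|_{[0,kT]}$. A *$\rho$-sample controller* uses only the samples $y(jT/\rho)$ available at time $kT$. The latter is the architecture of [TF19], where any $\rho\ge n+1$ is allowed. Section 7 shows that the threshold for $\mathcal A_\gamma$ is asymptotic to
$$T_\gamma=\gamma\pi\,\frac{\log n}{n},\qquad\gamma\in\{1,3\}.$$

Informally, a disturbance that goes unanswered for one period is amplified by the factor $N$. The disturbance that an unknown drift can conceal has relative size about $T^\gamma$. The threshold is where $NT^\gamma$ crosses one.

The closest earlier results concern first-order plants. Xue and Guo [XG02] showed that a drift of linear growth $L$ can be handled when $LT<\log4$ and cannot when $LT>7.53$. The second constant was lowered in [RCG14]. For discrete-time Lipschitz plants, Xie and Guo [XG00] found the exact first-order threshold, and Zhang and Guo [ZG02] gave an impossibility bound for higher orders. The dimension-dependent bounds of [TZM+22] concern a different resource, the number of noisy samples needed for a linear plant. We know of no earlier determination of the order in $n$ of the thresholds studied here.

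A controller with sampling time $T$ can be run with sampling time $T/j$ for every positive integer $j$. We may therefore assume $(1+\varepsilon)T_\gamma\le T\le2(1+\varepsilon)T_\gamma$ in Sections 3 and 7.1, and $\frac12(1-\varepsilon)T_\gamma\le T\le(1-\varepsilon)T_\gamma$ elsewhere. In both cases $b$ has order $\log n$.

## 3. Hidden disturbances

Put $\lambda=\varepsilon/100$, $\ell=L/2$ and $\kappa=1+20L/\lambda$. In this section the drift is $\ell z_1+\varphi(z)$, and trajectories are also defined for negative times. The *size* of period $j$ is
$$S_j=\max\Big\{\sup_{I_j}|\dot z_n|,\ \kappa\sup_{I_j}\|z\|\Big\}.$$
Period $k$ is a *record* if $S_k>0$ and $S_j\le e^{-\lambda T(k-j)}S_k$ for all $j<k$. We first show that a fixed fraction of a record period is spent away from all previously visited states.

**Proposition 3.1.** *Let $k$ be a record of size $S$. Let $\mathcal P$ be the closure of $z((-\infty,kT])$ and put $w=ST^3/\log^2n$. Let $\bar z$ be the solution on $I_k$ with initial state $z(kT)$, input $u_k$, and $\bar\varphi$ in place of $\varphi$. If $0\le\varphi,\bar\varphi\le2ST/\log n$, then*
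$$\{t\in I_k:\ \|\bar z(t)\|\ge ST/10,\ \operatorname{dist}(\bar z(t),\mathcal P)\ge w\}$$
*has measure at least $c_0T$, where $c_0=\lambda/(8\kappa)$.*

*Proof.* On $I_k$ we have $\|\bar z-z\|=o(ST^2)$ and $|\dot{\bar z}_n-\dot z_n|=o(ST)$. On each period $j\le k$, the oscillation of $\dot z_n$ is at most $\ell TS/\kappa+o(ST)\le\lambda ST/10$.

Suppose first that $S=\kappa R$ with $R=\sup_{I_k}\|z\|$. The speed of $z$ is at most $2\kappa R$, so $\|\bar z\|\ge R(1-\lambda T/3)$ on an interval of length $c_0T$. Since $\mathcal P$ lies in the ball of radius $Re^{-\lambda T}$, the claim follows.

Otherwise $|\dot{\bar z}_n|\ge S(1-\lambda T/5)$ throughout $I_k$. The set where $|\bar z_n|\ge ST/10$ then consists of at most two intervals, of total length at least $3T/5$. Take $t_1<t_2$ in one of them. Suppose that $\|\bar z(t_i)-z(s_i)\|\le w$ for some $s_1,s_2\in I_j$, with $j<k$. Between $s_1$ and $s_2$ the function $z_n$ differs from its chord by at most $ST^2$, so it has constant sign there.

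Let $\Delta=|\bar z_{n-1}(t_2)-\bar z_{n-1}(t_1)|$. We integrate $\frac{d}{dt}(z_n^2/2)=\dot z_n\dot z_{n-1}$ along both arcs and compare their endpoints:
$$S(1-\lambda T/5)\,\Delta\le S_j(\Delta+2w)+CSw.$$
Since $\Delta\ge ST(t_2-t_1)/10$, the record property gives
$$t_2-t_1\le\frac{Cw}{ST\min\{1,T(k-j)\}}.$$
Periods with $k-j>C\log n/T$ lie in the ball of radius $ST/20$ and can be ignored. Summing over the others removes a set of times of measure at most $Cw\log n/(ST^2)=CT/\log n$. $\square$

The next result measures the input needed to recover from such a period.

**Proposition 3.2.** *Let $x$ solve $\dot x_i=x_{i+1}$ for $i<n$, $\dot x_n=\ell x_1+v+d$, $x(0)=0$, where $v$ is constant on periods and $v_0=0$. Let $H>0$. Assume that $|d|\le2H$ everywhere, that $d\ge-H/b$ on $I_0$, and that $d\ge H/2$ on a subset of $I_0$ of measure $c_0T$. If $e^{-\lambda t}x(t)$ is bounded, then*
$$\sup_k e^{-\lambda kT}|v_k|\ge Hn^{\gamma+\varepsilon/3}.$$

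*Proof.* We may assume the supremum is finite. Let $p_j$ be the roots of $p^n=\ell$ with $\operatorname{Re}p_j\ge2\lambda$. Taking Laplace transforms gives
$$\int_0^\infty(v+d)e^{-p_jt}\,dt=0.\tag{3.1}$$
Put $b'=T\sum_j(\operatorname{Re}p_j-\lambda)$. A Riemann sum shows that $(1-2\pi\lambda)b\le b'\le b$, so $e^{b'}\ge n^{\gamma+\varepsilon/2}$.

**A test function:** let $\xi_j=e^{-(p_j-\lambda)T}$ and
$$B(q)=\prod_j\frac{\xi_j-q}{1-\bar\xi_jq},\qquad f(q)=(1-q^2)^2\frac{B(0)}{B(q)},\qquad \Phi(\tau)=-e^{-\lambda T\tau}\sum_j\operatorname{Res}_{q=\xi_j}q^{\tau-1}f(q).$$
Then $B(0)=e^{-b'}$, and $\Phi$ is a real-valued combination of the functions $e^{-p_jT\tau}$. Integrating around the unit disc slit along $[-1,0]$ gives $\Phi=e^{-\lambda T\tau}(G-J)$ for $\tau>0$, where
$$G(\tau)=\frac{\sin\pi\tau}{\pi}\int_0^1r^{\tau-1}f(-r)\,dr,\qquad J(\tau)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i\tau\omega}f(e^{i\omega})\,d\omega .$$

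**The term $J$:** on the unit circle, $|B'(q)|=\sum_j(1-|\xi_j|^2)/|q-\xi_j|^2$. Also $|1-q|\le C|q-\xi_j|$, because $|1-\xi_j|\le3T$ and $1-|\xi_j|\ge\lambda T/2$. Hence $|f|+|f'|\le Cbe^{-b'}$ on the circle. Since $f(-1)=0$, Plancherel's identity and the Cauchy–Schwarz inequality give
$$\|J\|_{L^1}+\|J'\|_{L^1}+\sum_k|J(k)|\le Cbe^{-b'}.\tag{3.2}$$

**The term $G$:** we have
$$\Big|\frac{\xi_j+r}{1+\bar\xi_jr}\Big|^2=1-\frac{(1-|\xi_j|^2)(1-r^2)}{|1+\bar\xi_jr|^2},$$
which increases on $[0,1]$ since $\operatorname{Re}\xi_j>0$. Thus $f(-r)$ decreases from $1$ to $0$, and $\nu=-df(-r)$ is a probability measure. Expanding the logarithm of each factor, with total error $O(nT^2)$, yields uniformly
$$f(-r)=(1+o(1))(1-r^2)^2e^{-2b'r/(1+r)}.$$
Integration by parts gives $G(\tau)=\frac{\sin\pi\tau}{\pi\tau}\hat\nu(\tau)$, where $\hat\nu(\tau)=\int r^\tau d\nu$.

On $[0,1]$ both factors of $G$ are nonnegative and decreasing. The first has no common zero with its derivative. Since $\nu([1/b',2/b'])\ge1/10$, both $\hat\nu$ and $-\hat\nu'$ are at least $cb^{-\tau}$. Therefore $\tilde G=e^{-\lambda T\tau}G$ decreases from $1$ to $0$ on $[0,1]$, with $-\tilde G'\ge cb^{-\tau}$.

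On $[1,\infty)$ the total variation of $\tilde G$ is at most
$$\hat\nu(1)+C\int_1^\infty\hat\nu\,d\tau\le C\int_0^1\frac{f(-r)}{(1-r)^2}\,dr\le\frac Cb.$$

**Conclusion:** at least half of the set where $d\ge H/2$ lies in $[0,(1-c_0/2)T]$. The preceding estimates give
$$-\int_0^\infty d(T\tau)\Phi'(\tau)\,d\tau\ge cHb^{-1+c_0/2}-CH/b\ge H/b.$$
By (3.1) the left side equals $\sum_{k\ge1}v_k(\Phi(k+1)-\Phi(k))$. As $G$ vanishes at the positive integers, (3.2) bounds this sum by $Cbe^{-b'}\sup_ke^{-\lambda kT}|v_k|$. $\square$

## 4. State estimation

The controllers will first be designed as if $z$ and $d(t)=\alpha(z(t))$ were known on all completed periods. Finitely many samples provide an adequate substitute.

**Proposition 4.1.** *Fix $n$, $T$ and $\delta>0$, and let $\rho$ be large enough. For every $\alpha\in\mathcal A_\gamma$, the samples and inputs available at time $(k+1)T$ determine functions $\tilde z,\tilde d$ on $I_k$ with the following properties. The curve $\tilde z$ is a continuous solution of the chain driven by $u+\tilde d$. With*
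$$\delta_k=\delta\max_{0\le j\le k}2^{j-k}\sup_{I_j}\|\tilde z\|,$$
*we have $\|\tilde z-z\|\le\delta_k$ and $|\tilde d|\le L\|\tilde z\|+\delta_k$ on $I_k$. If $\gamma=3$, then also $|\tilde d-\alpha(\tilde z)|\le\delta_k$.*

*Proof.* Here constants may depend on $n$ and $T$. Let $R_k=\sup_{I_k}\|z\|$. Choose any drift in $\mathcal A_\gamma$ and a corresponding solution $z^*$ on $I_k$ that has input $u_k$ and reproduces the samples.

By Rolle's theorem, each derivative of $z_1^*-z_1$ of order at most $n$ vanishes in every subinterval of length $(n+1)T/\rho$. The $n$th derivative is bounded by $L(\|z\|+\|z^*\|)$. Hence $\|z^*-z\|=O(R_k/\rho)$ for large $\rho$. If $\gamma=3$, both drifts are $O(R_k)$-Lipschitz in time, because $|u_k|=O(R_k)$. They then also differ by $O(R_k/\rho)$.

Consecutive pieces $z^*$ disagree at $kT$ by $O((R_{k-1}+R_k)/\rho)$. By controllability, adding a function of this size to the drift on $I_k$ removes the jump without moving the right endpoint. This defines $\tilde z$ and $\tilde d$. All errors on $I_k$ are $O(\rho^{-1})\max_{j\le k}2^{j-k}R_j$. For large $\rho$, this maximum is at most twice its counterpart for $\tilde z$. $\square$

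## 5. Controller design

Set $\eta=\varepsilon/10$, $m=\lceil20/\eta\rceil$, $M=4m$ and $h=\lceil b\rceil$. Note that $N\le n^{\gamma-\varepsilon}$.

Let $D_n$ be the monic Butterworth polynomial of degree $n$, so that $|D_n(i\omega)|^2=1+\omega^{2n}$. Its roots lie on the unit circle, have real parts at most $-1/n$, and sum to $-1/\sin(\pi/2n)$. Define
$$p=\frac2T\,\frac{1-q}{1+q},\qquad W(q)=\frac{p^n}{D_n(p)},\qquad V(q)=(1-q)^MW(q).$$
The poles of $V$ lie outside the closed unit disc. Expanding $\log W$ in $1/p$, with error $O(nT^2b^2)$, gives
$$W(q)=(1+o(1))\exp\Big(-b\,\frac{1+q}{1-q}\Big)\qquad(|q|\le2,\ |1-q|\ge1/b).\tag{5.1}$$
The following estimate is proved in the Appendix.

**Proposition 5.1.** *The derivatives of $V(e^{-i\omega})$ of order at most $m+2$ are $\lesssim1$. Moreover, drive the chain from rest by an exponentially decaying input and at most one impulse, and let $\Xi(\omega)=\int e^{-i\omega t/T}\dot z_n\,dt$. Suppose that $\Xi$ on $\mathbb R$, and $\Xi/V(e^{-i\omega})$ on $[-\frac12,\frac12]$, have derivatives of orders $0,\dots,m$ bounded by $\Lambda$. Then, on $I_k$,*
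$$\frac{|z_{n-1}|}{T}+\frac{|z_{n-2}|}{T^2}+\frac{\|(z_1,\dots,z_{n-3})\|}{T^3}\lesssim\Lambda(1+|k|)^{-m}.$$
*The same bound holds for $|z_n|$ on periods without an impulse.*

The cost of rejecting a disturbance announced $j$ periods in advance will be
$$\Lambda_j=\sup_{0<r\le1}r^j\exp\Big(b\,\frac{1-r}{1+r}\Big).$$
This sequence is nonincreasing and $\Lambda_0=N$. The inequality $\log r\le-2(1-r)/(1+r)$ gives $\Lambda_j=1$ for $j\ge h$. For $j\le h$, the logarithmic derivative $j/r-2b/(1+r)^2$ shows that the supremum is attained, up to a constant factor, at some $r_j\in[1/(2b),1-1/b]$. In particular $\Lambda_j\le Cb\Lambda_{j+1}$.

**Proposition 5.2.** *Let $f$ be an integrable disturbance supported on $I_k\cup\dots\cup I_{k+h}$, and put $[f]_k=\sum_{j=0}^h\Lambda_j\int_{I_{k+j}}|f|$. There is an input, linear in $f$ and zero before time $(k+1)T$, such that the response $\mathcal K_kf$ of the chain to $f$ and this input satisfies*
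$$|\mathcal K_kf|_T\lesssim\frac{[f]_k}{\Lambda_i}(1+i)^{-m}\qquad\text{on }I_{k+i},\ i\ge0.\tag{5.2}$$

*Proof.* By superposition it suffices to treat $k=0$ and a unit impulse at time $\sigma T$, where $j\le\sigma<j+1$ and $j\le h$. Let
$$g(q)=-\frac{q^\sigma\log q}{1-q},\qquad\Theta=\frac{g}{qV},$$
and let $R$ be the principal part of $\Theta$ at $q=1$. Define
$$U=-qVR=-g+qV(\Theta-R).$$
This is a real rational function without poles in the closed unit disc, and $U(0)=0$. We use the inputs $u_i=U_i/T$, where $U_i$ are its Taylor coefficients.

Consider the slit annulus
$$\Omega=\{b^{-2}<|q|<1+1/b,\ \ -\pi+1/b<\arg q<\pi+1/b\}.$$
On its boundary, (5.1) gives
$$|\Theta(q)|\lesssim|q|^j\exp\Big(b\,\frac{1-|q|^2}{|1-q|^2}\Big)\le C\Lambda_j.$$
Indeed, the exponent is negative on the outer circle, and it is $b(1-|q|)/(1+|q|)+O(1)$ on the rest of the boundary.

The function $\Theta-R$ is the Cauchy integral of $\Theta$ over $\partial\Omega$. So it and its first $m$ derivatives are $\lesssim\Lambda_j$ when $1/(2b)\le|q|\le1$ and $0\le\arg q\le\pi$. Conjugation covers the lower half plane.

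For $i\le h$ and $|q|=r_i$, equation (5.1) and the definition of $\Lambda_j$ now give
$$|U(q)|\lesssim\Lambda_j\exp\Big(-b\,\frac{1-r_i}{1+r_i}\Big).$$
Cauchy's estimate yields $|U_i|\lesssim\Lambda_j/\Lambda_i$. The impulse affects only periods $i\ge j$, where $\Lambda_j/\Lambda_i\ge1$. Integrating the chain over at most $h+1$ periods proves (5.2) for $i\le h$.

For $i>h$ we use Proposition 5.1 with $\Lambda\lesssim\Lambda_j$. It applies because, with $q=e^{-i\omega}$,
$$\Xi=e^{-i\sigma\omega}+\frac{1-q}{i\omega}U(q),$$
and this equals $\frac{1-q}{i\omega}\,qV(\Theta-R)$ for $|\omega|\le\frac12$. $\square$

We also need a cruder response $\mathcal K_k^0f$ for $f$ supported on $I_k$. It uses periods $k+1,\dots,k+M$ to return only the last $M$ coordinates to zero. In the variables $z_{n-i}/T^i$ this is a fixed controllable problem of dimension $M$. The state left behind has norm $O(T^M)\int|f|$, and its norm then grows at most like $e^t$. Since $M\ge m+2$,
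$$|\mathcal K^0_kf|_T\le C(1+i)^{-m}e^{2iT}\int|f|\qquad\text{on }I_{k+i}.\tag{5.3}$$

## 6. Drift estimation

Let $\alpha\in\mathcal A_3$. We estimate the drift by McShane's extension [McS34] of the observed values:
$$\hat\alpha_k(x)=\inf_{0\le t\le kT}\{d(t)+L\|x-z(t)\|\}.$$
It satisfies
$$0\le\hat\alpha_k(x)-\alpha(x)\le2L\operatorname{dist}\big(x,z([0,kT])\big).\tag{6.1}$$
The responses of Section 5 stay close to the $(z_n,z_{n-1})$ plane, so only that plane needs to be explored.

Put $P=2\lceil n^\eta\rceil$ and $\theta=PT$. Drive the chain from rest by the input with generating function $(1-q)^{2M}/T$. Let $\Gamma$ be the response with all but its last three coordinates replaced by zero. It is supported on $I_0\cup\dots\cup I_{2M}$, and $\Gamma_n(kT)=(-1)^{k-1}\binom{2M-1}{k-1}$.

**Proposition 6.1.** *There is an input, zero before time $(1-P)T$, whose response $Z$ satisfies $|Z|_T\lesssim(1+|k|)^{-m}$ on $I_k$ and $|Z-\Gamma|_T\lesssim T$ everywhere.*

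*Proof.* By Proposition 5.1, the Taylor coefficients of $V$ satisfy $|V_k|\lesssim(1+k)^{-m-2}$. Use the input with generating function $U/T$, where
$$U(q)=(-q)^MV(q)\sum_{k=0}^PV_kq^{-k}.$$
Proposition 5.1 gives the decay of $Z$ and shows that its first $n-3$ coordinates have norm $\lesssim T^3$.

On the unit circle, $(-q)^MV(q)V(1/q)=(1-q)^{2M}|W|^2$ and $0\le1-|W|^2\le|p|^{-2}$. Hence $|U-(1-q)^{2M}|\lesssim T|1-q|^3$. Fourier inversion now bounds the last three coordinates of $Z-\Gamma$ as required. $\square$

A curve *performs a loop of amplitude $a$* if it stays within $\theta a$, in the norm $|\cdot|_T$, of a time shift of $a\Gamma$ during the corresponding $2M+1$ periods.

**Proposition 6.2.** *Let $\mathcal P\subset\mathbb R^n$.*

*(a) Suppose $\mathcal P$ contains loops whose amplitudes increase from $a_-$ to $a_+$ with consecutive ratios at most $e^{3\theta}$. If $|x|_T\le ca_+$, then $\operatorname{dist}(x,\mathcal P)\le C(\theta T|x|_T+a_-)$.*

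*(b) Suppose $x(\cdot)$ performs a loop of amplitude $a$ and $\mathcal P$ contains one of amplitude $e^{-3\theta}a$. Then $\int\operatorname{dist}(x(t),\mathcal P)\,dt\le C\theta^2Ta$, where the integral is over the loop.*

*Proof.* We use one observation twice. Let $z$ perform a loop of amplitude $a'$, timed from zero. Suppose that $|x|_T\le Ca'$ and that, for a constant $K\ge0$,
$$|x_n-a'\Gamma_n(\tau T)|\le K\theta a',\qquad|x_{n-1}-a'\Gamma_{n-1}(\tau T)|\le C\theta Ta',$$
where $\tau\in[0,2M+1]$ is at distance at least $(K+1)\theta$ from the integers. On each period $\Gamma_n$ is affine with slope at least $1/T$ in modulus. So $z_n=x_n$ at some time within $(K+1)\theta T$ of $\tau T$. At that time $|z_{n-1}-x_{n-1}|=O(\theta Ta')$, and the remaining coordinates have norm $O(T^2a')$. Hence $x$ is within $C\theta Ta'$ of the loop.

In (b) the observation applies outside a set of times of measure $O(\theta T)$. On that set the distance is $O(\theta a)$. This proves (b).

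For (a), note that $\Gamma_n$ has exactly $2M-1$ zeros inside its support, one in the interior of each of $I_1,\dots,I_{2M-1}$. The transform of $\Gamma_{n-1}$ vanishes to order $2M-2$ at zero, so $\Gamma_{n-1}$ changes sign at least $2M-2$ times. Its $2M-1$ extrema therefore alternate in sign. Between the first and the third, the curve $(\Gamma_n,\Gamma_{n-1}/T)$ circles the origin without meeting it. Consequently
$$(x_n,x_{n-1})=s\,(\Gamma_n,\Gamma_{n-1})(\tau T)$$
for some $\tau\in(1,4)$ and $0\le s\le C|x|_T$.

If $s\le a_-$, the smallest loop is within $Ca_-+T^2|x|_T$ of $x$. Otherwise choose an amplitude $a'$ with $K'\theta\le\log(a'/s)\le(K'+3)\theta$, for a large constant $K'$. Moving $\tau$ by $O(\theta)$ toward the zero of $\Gamma_n$ in its period achieves $a'\Gamma_n(\tau T)=x_n$. The new $\tau$ is at distance at least $\theta$ from the integers, and the observation applies with $K=0$. $\square$

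## 7. Main result

### 7.1. The slow-sampling scenario

**Theorem 7.1.** *Fix $L>0$, $\varepsilon\in(0,1)$ and $\gamma\in\{1,3\}$. Let $n$ be sufficiently large and $T\ge(1+\varepsilon)\gamma\pi\log n/n$. For every deterministic full-information controller and every neighborhood of the origin, there are $\alpha\in\mathcal A_\gamma$ and an initial state in that neighborhood for which the solution of (2.1) is unbounded.*

The proof follows [XG00, XG02] in choosing the drift only where the trajectory has not yet been. The amplification by unstable poles is the effect behind Bode's integral; see [Moh90] for its discrete-time form. Propositions 3.1 and 3.2 supply the estimates that fix the constants.

*Proof.* We construct $\alpha=\ell z_1+\varphi$ in stages. The input is zero for $t<0$, and the controller operates from time $0$. To a record of size $S$ we associate $w=ST^3/\log^2n$ and the height
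$$H=ST/\log n\quad(\gamma=1),\qquad H=Lw/8\quad(\gamma=3).$$
Each stage begins with a closed-loop trajectory $z$ and a record $k$ such that $0\le\varphi\le2n^{-\varepsilon/4}H$.

**The first stage:** take $\varphi=0$ and $p=\ell^{1/n}$. For $t\le0$, let $z(t)$ be a small positive multiple of $e^{pt}(1,p,\dots,p^{n-1})$. Since $p>\lambda$, period $-1$ is a record.

**Two indistinguishable plants:** let $\mathcal P$ be as in Proposition 3.1. It contains the origin. By mollification, choose a smooth $\chi:\mathbb R^n\to[0,1]$ with $\|\nabla\chi\|\le4/w$ that vanishes within distance $w/2$ of $\mathcal P$ and equals one at distance at least $w$. If $\gamma=1$, multiply $\chi$ by a smooth cutoff that vanishes for $\|z\|\le ST/20$ and equals one for $\|z\|\ge ST/10$.

Let $\bar\varphi=\varphi+H\chi$. This plant has a closed-loop trajectory $\bar z$ that agrees with $z$ up to time $kT$, so both receive the same $u_k$. By Proposition 3.1, the signal $d=\bar\varphi(\bar z)-\varphi(z)$, shifted by $kT$, satisfies the assumptions of Proposition 3.2.

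**A new record:** suppose both trajectories satisfied
$$S_j\le n^{\varepsilon/4}e^{\lambda T(j-k)}S\qquad\text{for all }j>k.\tag{7.1}$$
Their difference would be $O(e^{\lambda t})$, and their inputs would differ by at most four times the right side of (7.1). Proposition 3.2 would give $Hn^{\gamma+\varepsilon/3}\le4n^{\varepsilon/4}S$. This is false because $Sn^{-\gamma}\lesssim H$.

Keep a plant that violates (7.1). Its first violating period is a record of size at least $n^{\varepsilon/4}S$. Its function $\varphi$ is bounded by $2H$, so the next stage can begin.

**The limiting plant:** the values of $S$, $w$ and $H$ grow by a factor of at least $n^{\varepsilon/4}$ per stage. Each added term vanishes on the ball of radius $w/2$. The sum $\varphi$ is therefore locally finite and smooth.

If $\gamma=1$, summing the heights of the terms that are nonzero at $z$ gives $\varphi(z)\le40\|z\|/\log n$. Hence $\alpha\in\mathcal A_1$.

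If $\gamma=3$, the gradient of each term has norm at most $L/2$ and is supported where $w/2\le\operatorname{dist}(\cdot,\mathcal P)\le w$. These sets are disjoint, since $\mathcal P$ increases and $w$ more than doubles at each stage. Hence $\alpha\in\mathcal A_3$.

Later stages do not alter the trajectory up to the end of an earlier record period. By Proposition 3.1 its norm reaches $ST/10$ in each such period, so it is unbounded. The state $z(0)$ is fixed by the first stage and can be made arbitrarily small. $\square$

Thus no choice of estimator, probing signal, number of samples $\rho$, or neighborhood of initial states allows a sampling time above $(3\pi+o(1))\log n/n$ to be guaranteed from a Lipschitz bound.

### 7.2. The fast-sampling scenario

**Theorem 7.2.** *Fix $L>0$, $\varepsilon\in(0,1)$ and $\gamma\in\{1,3\}$. Let $n$ be sufficiently large and $0<T\le(1-\varepsilon)\gamma\pi\log n/n$. There are a finite $\rho$ and a $\rho$-sample controller such that, for every $\alpha\in\mathcal A_\gamma$ and every initial state, the solution of the noise-free, unit-gain system (2.1) is bounded and converges to zero.*

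For $\gamma=1$ the proof is a small-gain argument and uses no probing. For $\gamma=3$ the controller performs finitely many loops and uses the estimated drift to announce disturbances in advance. Convergence then follows from the nearest-neighbor argument of [XG00].

*Proof.* Until the last step, assume that $z$ and $d$ are known on completed periods. We always take $u_0=0$.

**The class $\mathcal A_1$:** let $z^0$ be a solution of the undisturbed chain that starts at $z(0)$ and is steered to zero during periods $1,\dots,n$. Add the inputs of Proposition 5.2 for each observed disturbance $d\,1_{I_k}$. Then $z=z^0+\sum_k\mathcal K_k(d\,1_{I_k})$. The numbers $R_k=\sup_{I_k}\|z\|$ satisfy
$$R_k\lesssim\sup_{I_k}\|z^0\|+NT\sum_{j\le k}(1+k-j)^{-m}R_j.$$
Since $NT\lesssim n^{-\varepsilon}$, summing over an arbitrary initial segment of indices bounds $\sum_kR_k$. Hence $z\to0$.

From now on $\alpha\in\mathcal A_3$.

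**The probing signal:** let $k_1$ be the first odd multiple of $P/2$ with $e^{3Tk_1}\ge n^{10}$. A multiple $k_2\ge k_1+3n$ of $P$ will be chosen at time $k_1T$. Put
$$a_k=n^{30}(1+\|z(0)\|)\,e^{3T\min\{k,k_2\}},\qquad\mu_k=a_k\big(1+\operatorname{dist}(k,P\mathbb Z)\big)^{2-m}.$$
We superpose the inputs that generate
$$\Pi(t)=\sum_{i=1}^{k_2/P}a_{iP}Z(t-iPT).$$
Define $\Gamma^*$ by the same sum with $\Gamma$ in place of $Z$, and call the periods $iP,\dots,iP+2M$ in this sum *loop periods*. Proposition 6.1 gives
$$|\Pi|_T\lesssim\mu_k,\qquad|\Pi-\Gamma^*|_T\lesssim Ta_k\qquad\text{on }I_k.\tag{7.2}$$

**The initial phase:** for $k<k_1$ we answer the observed drift with $\mathcal K_k^0(d\,1_{I_k})$. Let $\zeta$ be the sum of these responses and the free response from $z(0)$. Then $z=\zeta+\Pi$ until time $k_1T$.

Let $X=\max_{k<k_1}\sup_{I_k}\|z\|/\mu_k$. For $j\le k\le k_2$ we have $\mu_je^{2(k-j)T}\le(1+k-j)^{m-2}\mu_k$. So (5.3) gives $|\zeta|_T\lesssim T(1+X)\mu_k$ on $I_k$ for $k\le k_2$. With (7.2) this yields $X\lesssim1+T(1+X)$, and hence $X\lesssim1$.

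After period $k_1+M$ the curve $\zeta$ is a known polynomial in $t$. We add inputs that steer it to zero during the $n$ periods preceding $k_2$. The size of this maneuver is polynomial in $k_2$, whereas $\mu_k$ on those periods is exponential in $k_2$. Choosing $k_2$ large therefore ensures
$$|\zeta|_T\lesssim T\mu_k\ \text{ on every }I_k,\qquad\zeta(t)=0\ \text{ for }t\ge k_2T.\tag{7.3}$$

**The predictive phase:** at time $kT$, $k\ge k_1$, the controller holds a forecast $d^k$ of the drift on $[k_1T,\infty)$ and a plan
$$z^k=\zeta+\Pi+\sum_{k_1\le j<k}\mathcal K_jf^j,\qquad f^j=d^{j+1}-d^j.$$
It applies the input belonging to this plan. The first forecast is $d^{k_1}=0$. At time $(k+1)T$ the forecast is updated to
$$d^{k+1}=\begin{cases}d&\text{up to time }(k+1)T,\\ \hat\alpha_{k+1}(z^k)&\text{on }I_{k+1},\dots,I_{k+h},\\0&\text{afterwards.}\end{cases}$$
The revision $f^k$ is supported on $I_k\cup\dots\cup I_{k+h}$ and changes the input only from time $(k+1)T$. The rule is thus causal, and $z=z^k$ on $[0,kT]$.

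Define
$$F_k=[f^k]_k,\qquad E_k=\sum_{j=1}^h\Lambda_j\int_{I_{k+j}}(\hat\alpha_{k+1}-\alpha)(z^k)\,dt.$$
Let $k>k_1$. Up to the estimation errors counted in $E_k$ and $E_{k-1}$, the revision $f^k$ equals:

- $\alpha(z^{k+1})-\alpha(z^{k-1})$ on $I_k$;
- $\alpha(z^k)-\alpha(z^{k-1})$ on $I_{k+1},\dots,I_{k+h-1}$;
- $\alpha(z^k)$ on $I_{k+h}$.

We apply (5.2), use $\Lambda_j\lesssim\Lambda_{j+1}$, and absorb a term $\lesssim TF_k$ into the left side. This gives
$$F_k\lesssim TF_{k-1}+E_k+E_{k-1}+T\sup_{I_{k+h}}\|z^k\|.\tag{7.4}$$

**Boundedness:** let $\psi$ be the $P$-periodic sequence given, for $0\le i\le P/2$, by
$$\psi_{-i}=\Lambda_i,\qquad\psi_i=\max\{1,N(1+i)^{2-m}\}.$$
The definitions agree at the endpoints because $N(P/2)^{2-m}\le1$. For $j\le k$,
$$\psi_j(1+k-j)^{2-m}\le\psi_k.\tag{7.5}$$
This is immediate within $[-P/2,P/2]$. The general case follows by passing through an intermediate index where $\psi=1$.

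If $l\in[iP,iP+2M]$ is a loop period and $j\le l$, we also have
$$\psi_j(1+l-j)^{2-m}\lesssim\Lambda_{l-j}.\tag{7.6}$$
For $j\ge iP-P/2$ this follows by applying $\Lambda_r\le Cb\Lambda_{r+1}$ at most $2M$ times. For smaller $j$ the left side is at most one.

We prove by induction that
$$F_k\le\bar F_k:=a_k\big(\sqrt P\,T+\theta^3\psi_k\big).$$
Note that $\bar F_k\lesssim n^{-\varepsilon/2}a_k$. Assume the bound for $k_1\le j<k$. Summing (5.2) and using (7.2), (7.3), (7.5) and (7.6), we obtain
$$|z^k-\Gamma^*|_T\lesssim\bar F_k\qquad\text{on }I_k,\dots,I_{k+h},\tag{7.7}$$
$$|z^k-\Gamma^*|_T\lesssim a_l\big(\sqrt P\,T+\theta^3\big)\qquad\text{on every loop period }l.\tag{7.8}$$
The right side of (7.8) is $O(\theta a_l/\sqrt P)$, so the plan performs every scheduled loop. In particular, the true trajectory has performed loops with amplitudes from $a_P\le2n^{-10}a_k$ up to at least $a_k/2$.

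We now estimate $E_k$ through (6.1). By (7.7) and Proposition 6.2(a), the periods outside loops contribute
$$\lesssim NT\big(\theta T\bar F_k+n^{-10}a_k\big)\lesssim\bar F_k/P.$$
If $k+j$ is a loop period with $1\le j\le h$, then $\Lambda_j\lesssim\psi_k$, and the preceding loop has been completed. By Proposition 6.2(b), such periods contribute $\lesssim\psi_k\theta^2Ta_k\le\bar F_k/P$. Thus $E_k\lesssim\bar F_k/P$.

If $k>k_1$, the same estimate holds at $k-1$, and $\bar F_{k-1}\le C\bar F_k$ by (7.5). Also $\|z^k\|\lesssim a_k$ on $I_{k+h}$. Inequality (7.4) gives $F_k\lesssim\bar F_k/\sqrt P$, and so $F_k\le\bar F_k$.

If $k=k_1$, then (7.2) and (7.3) give $|z^k|_T\lesssim n^{-10}a_k$ on $I_k,\dots,I_{k+h}$. By Proposition 6.2(a), the same bound holds for $|\hat\alpha_{k+1}(z^k)|$. Hence $F_k\lesssim NTn^{-10}a_k+TF_k$, and again $F_k\le\bar F_k$.

This completes the induction. Since $a_k$ is eventually constant, $F_k$ and $z$ are bounded.

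**Convergence:** for every fixed $t_0$,
$$\operatorname{dist}\big(z(t),\,z([t_0,t-(h+1)T])\big)\to0.\tag{7.9}$$
Otherwise the bounded trajectory would contain infinitely many uniformly separated points.

Let $F^*=\limsup F_k$. On $I_{k+j}$, with $j\le h$, inequality (5.2) gives
$$\|z-z^k\|\lesssim\sum_{i=0}^j\frac{F_{k+i}}{\Lambda_{j-i}}\lesssim\frac1{\Lambda_j}\max_{0\le i\le h}F_{k+i}.$$
Together with (6.1) and (7.9), this shows $\limsup E_k\lesssim TF^*$.

Since $\zeta$ and $\Pi$ tend to zero, (5.2) also shows that $\limsup\|z(t)\|$ and $\limsup_k\sup_{I_{k+h}}\|z^k\|$ are $\lesssim F^*$. Now (7.4) gives $F^*\lesssim TF^*$. Hence $F^*=0$ and $z\to0$.

**Finitely many samples:** apply Proposition 4.1 with $\delta=n^{-30}$, and run the preceding controllers on $\tilde z$ and $\tilde d$.

For $\mathcal A_1$ and for the initial phase, the bound on $\int_{I_k}|d|$ gains the term $T\delta_k$. The weights $2^{j-k}$ in $\delta_k$ decay faster than any power, so only constants change.

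For the predictive phase, use $\tilde d(t)+\delta_j$ in place of $d(t)$, for $t\in I_j$, in the definition of $\hat\alpha_k$. Then (6.1) becomes
$$0\le\hat\alpha_k(x)-\alpha(x)\le2\inf_{j<k,\ t\in I_j}\big(L\|x-\tilde z(t)\|+\delta_j\big),$$
and the bound on $F_k$ gains the term $NT\delta_k$. In the induction, $\delta_j\lesssim\delta a_k$ for $j<k$, and $\delta_k\lesssim\delta(a_k+F_k)$. The new terms are therefore $\lesssim n^{-20}(a_k+F_k)$ and are absorbed.

In the convergence step, take $t_0$ arbitrarily large in (7.9). The new terms then have upper limit $\lesssim NT\delta F^*\le TF^*$. Thus $\tilde z\to0$ in both classes. It follows that $\delta_k\to0$ and $z\to0$. $\square$

Neither controller assumes persistency of excitation. Their purpose is to show that the constants in Theorem 7.1 are exact, and their transients can be very large. Theorem 7.2 makes no claim about noise or an unknown control gain, and neither theorem determines the threshold for small $n$.

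## Appendix

*Proof of Proposition 5.1.* We claim that, for $0\le j\le n$, $r\le m+2$ and $|\omega|\le\pi$,
$$\Big|\partial_\omega^r\big[V(e^{-i\omega})(T/\omega)^j\big]\Big|\lesssim2^{-j}T^{\min\{j,4\}}+n^{-9}.\tag{A.1}$$
We extend to complex $\omega$, where $p=(2i/T)\tan(\omega/2)$, and use Cauchy's estimate. Let $C_0$ be a large constant.

If $C_0T\le|\omega|\le\pi$, use the disc of radius $c\omega^2/b$ around $\omega$. On it, $|1/p|\le\frac12$ and the derivative of $\log W$ is $O(b/\omega^2)$. Since $|W|\le1$ at the center, $|W|\le C$ on the disc. The left side of (A.1) is at most
$$C|\omega|^M(b/\omega^2)^r\,2^{-j}(T/|\omega|)^{\min\{j,4\}}.$$
This suffices because $M\ge2r+4$.

If $|\omega|\le C_0T$, use the disc of radius $T/n^2$. On it $p$ moves by $O(n^{-2})$, while the roots of $D_n$ are at distance at least $1/n$ from the imaginary axis. Hence $|D_n(p)|\ge c\max\{1,|p|\}^n$. Also $|pT/\omega|=1+O(T^2)$. Therefore
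$$W\cdot(T/\omega)^j=\frac{p^{n-j}}{D_n(p)}\,(pT/\omega)^j$$
is bounded by $C$ on the disc. The left side of (A.1) is at most $CT^M(n^2/T)^r\le n^{-9}$.

The case $j=0$ proves the first assertion. For the second, $\Xi$ vanishes to order $n$ at zero, so the response decays exponentially. The function $\tau\mapsto z_{n+1-j}(T\tau)$ has transform $T^{j-1}\Xi/(i\omega)^j$. For $j\ge2$, this transform and its $m$th derivative have $L^1$ norms
$$\lesssim\Lambda\big(2^{-j}T^{\min\{j,4\}-1}+n^{-8}\big).$$
This follows from (A.1) on $|\omega|\le\frac12$ and from direct differentiation elsewhere. Fourier inversion and summation over $j\ge4$ give the stated bound. On a period without an impulse, $z_n$ is the derivative of the quadratic polynomial $z_{n-1}$, so $\sup|z_n|\le CT^{-1}\sup|z_{n-1}|$. $\square$
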